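\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Rk}{\mathrm{R}}
\newcommand{\BR}{\underline{\mathrm{R}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newenvironment{Pseudocode}[1]
 {\par\medskip\noindent\textbf{#1}\begin{quote}}
 {\end{quote}\medskip}

\begin{document}

\title[Exact shifted L-BFGS solves]{Exact Shifted L-BFGS Solves Have the Exponent of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If $B$ is a limited-memory BFGS matrix of order $n$ with $k$ stored pairs, the two-loop recursion solves $Bx=r$ in $O(nk)$ operations. We determine the exponent of the shifted problem $(B+G)x=r$, where $G$ is any fixed symmetric positive-definite matrix, $k\ge3$ and $n\ge4k$. Consider any exact method built from arithmetic operations, square roots and comparisons. On almost every input, its cost is at least a constant times the border rank of multiplying a $k\times n$ matrix by an $n\times k$ matrix. This holds even if additions and solves with $G+\alpha I$, for constant $\alpha$, are free. The Sherman--Morrison--Woodbury formula attains the same exponent. Thus exact methods of cost $nk^{1+o(1)}$ exist for all $n\ge4k$ if and only if the matrix multiplication exponent $\omega$ equals two. The same argument gives lower bounds for exact least squares, and for banded and five-point shifts whose entries are inputs. In contrast, if the inner products of the pairs are stored and $G$ is diagonal and bounded below relative to the initial matrix, a randomized iteration halves the error in $O(nk)$ operations per step, after a setup of $O((nk+k^3)\log k)$ operations.
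\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the number of operations needed to solve
\begin{equation}\label{eqn-main}
(B_k+G)x=r,
\end{equation}
where $B_k$ is an $n\times n$ limited-memory BFGS (L-BFGS) matrix defined by $k$ pairs of vectors, and the shift $G$ is symmetric positive definite.

A shift appears whenever an L-BFGS model is combined with a constraint. A two-norm trust region leads to systems with $G=\sigma I$, where $\sigma$ estimates the multiplier of the constraint~\cite{MorS83}. A barrier for simple bounds leads to a diagonal $G$ that changes at every iteration. More general constraints lead to banded or sparse shifts~\cite{EJM}.

When $G=0$, the two-loop recursion~\cite{Noc80} finds $x$ from the pairs in $O(nk)$ operations, which is proportional to the size of the data. Erway, Jain and Marcia~\cite{EJM} showed that inserting $G$ between the two loops gives the wrong answer. Extending~\cite{EM12}, they proposed a recursion that uses $O(k)$ solves with $G+\alpha I$ and $O(nk^2)$ further operations. Methods based on the compact representation~\cite{BNS94,BDLP} have the same order of cost, because they multiply a $2k\times n$ matrix by an $n\times2k$ matrix. For $G=\sigma I$ this product can be assembled from inner products saved in earlier iterations (see, e.g.,~\cite{BGZY}). For a general diagonal shift it is formed afresh. The product has $O(k^2)$ entries and is used for just one solve, so it is natural to ask whether a better method could avoid it, as the two-loop recursion does.

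\bigskip

In this paper we prove that, as far as exponents are concerned, no exact method can. We allow arbitrary arithmetic operations, square roots and comparisons on individual entries of the data, and we do not charge for linear operations with constant coefficients. Let $\BR(k,n,k)$ be the border rank of the product of a $k\times n$ and an $n\times k$ matrix, and let $\omega$ be the exponent of square matrix multiplication. For $k\ge3$ and $n\ge4k$ we obtain the following.
\begin{enumerate}
\item[(i)] For every positive-definite $G$, solving \eqref{eqn-main} exactly costs $\Omega(\BR(k,n,k))$ on almost every input. For fixed or diagonal $G$ the exponent is sharp.
\item[(ii)] If all inner products of the stored vectors are supplied for free, the cost is still $\Omega(\BR(k,\mu+k,k))$, where $\mu=\min_\sigma\rank(G-\sigma I)$. Thus saved inner products do not lower the exponent for a diagonal shift with distinct entries.
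\item[(iii)] The bound in (i) also holds for one product $B_kv$, and for the exact solution of one $n\times k$ least-squares problem.
\end{enumerate}
The argument also applies when the entries of the shift are inputs. It gives $\Omega(nw^{\omega-1})$ for half-bandwidth $w\ge2$, and $\Omega(n^{\omega/2})$ for the five-point Laplacian plus a diagonal matrix. Consequently, nested dissection with fast matrix multiplication~\cite{LRT} has the best possible exponent among all exact methods in this model. The classical lower bound for grids~\cite{HMR} concerns orderings of Gaussian elimination. All of our bounds are relative to matrix multiplication; we prove nothing about the value of $\omega$.

Inverses and determinants have long been known to be as hard as matrix products~\cite{Str69,BS83}, and the same is true of several other problems~\cite{BKL}. These reductions do not cover a single solve, which returns only one vector. The closest work is that of Andrews and Forbes~\cite{AF22} and Andrews~\cite{And22}. The first paper degenerates any nonzero polynomial in a determinantal ideal to a product of leading minors. The second deduces that such a polynomial is as hard as square matrix multiplication. For dense square systems, without square roots and with all operations counted, a bound of order $n^\omega$ follows from~\cite{And22} by clearing denominators, and we do not regard that case as new. The idea of using the poles of an inverse to find a multiple of the determinant inside a computation appears in work of Luo and Tsitsiklis~\cite{LT93} on communication.

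Applied to the small system in the compact representation, the theorem of~\cite{And22} gives only $k^\omega$, which is less than the size of the data when $n\ge k^2$. The main contribution here is to recover the long dimension $n$. To do this we replace circuit size by the border rank of the third derivative of a logarithm. This quantity also accommodates square roots, free inner products and direct sums.

The remaining five sections are arranged as follows. Section 2 recalls the L-BFGS update. Section 3 defines direct methods and gives the upper bound. The lower bounds are proved in Section 4. Section 5 treats inexact solves, and Section 6 contains concluding remarks.

\section{Limited-memory BFGS matrices}

Fix $\beta>0$ and let $B_0=\beta I$. Given pairs $(s_i,y_i)$, $i=0,\dots,k-1$, with $y_i^Ts_i>0$, the matrix $B_k$ is defined by
\begin{equation}\label{eqn-update}
B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}+\frac{y_iy_i^T}{y_i^Ts_i}.
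\end{equation}
It is positive definite. Write $S=[\,s_0\ \cdots\ s_{k-1}\,]$ and $Y=[\,y_0\ \cdots\ y_{k-1}\,]$. Let $D$ and $L$ be the diagonal and strictly lower triangular parts of $S^TY$. The compact representation of Byrd, Nocedal and Schnabel~\cite{BNS94} is
\begin{equation}\label{eqn-compact}
B_k=\beta I-\Psi\Gamma^{-1}\Psi^T,\qquad
\Psi=[\,\beta S\ \ Y\,],\qquad
\Gamma=\begin{pmatrix}\beta S^TS&L\\L^T&-D\end{pmatrix}.
\end{equation}

The inverse satisfies
\[
B_{i+1}^{-1}=\Big(I-\frac{s_iy_i^T}{y_i^Ts_i}\Big)B_i^{-1}\Big(I-\frac{y_is_i^T}{y_i^Ts_i}\Big)+\frac{s_is_i^T}{y_i^Ts_i},
\]
and the two-loop recursion applies this formula to a vector. Note that the only denominators are the $k$ numbers $y_i^Ts_i$. We will see that a shift brings a large determinant into the denominator, and that this is the source of the extra cost.

The entries of $B_k$ are rational functions of the pairs, and we will evaluate them at complex arguments. Transposes never include conjugation, and $\im=\sqrt{-1}$.

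\section{Direct methods for shifted systems}

We let $G$ range over an affine space $\G$ of real symmetric matrices that contains a positive-definite matrix. The space may consist of one matrix, in which case the shift is \emph{fixed}. The input $\xi\in\mathbb{R}^N$ consists of the entries of $S$, $Y$ and $r$, together with the coordinates of $G$ in $\G$.

A \emph{program of cost $\ell$} is a list of $\ell$ steps of the form
\[
ab,\qquad a/b,\qquad\text{or}\qquad\sqrt b .
\]
Here $a$ and $b$ are \emph{available quantities}, i.e., linear combinations with constant real coefficients of $1$, the inputs, and the results of earlier steps. The outputs are also available quantities. Thus products with constant matrices are free. When the shift is fixed, these include solves with $G+\alpha I$ for constant $\alpha$. A program \emph{with stored inner products} may also use all entries of $[\,S\ Y\ r\,]^T[\,S\ Y\ r\,]$ at no cost.

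A \emph{direct method} is a program that is defined and returns the exact solution on some nonempty open set of valid inputs. The set may be arbitrarily small and may contain only well-conditioned problems.

This definition accounts for pivoting and other branching. An algorithm with comparisons and loops has countably many execution paths, and each path is a program. The inputs on which a given program is correct form a semialgebraic set, which either contains an open set or has measure zero. Hence a lower bound for direct methods holds for any such algorithm on almost every input that it solves exactly.

\medskip

The \emph{rank} of a complex trilinear form is the least number of terms needed to write it as a sum of products of three linear forms, one in each argument. Its \emph{border rank} is the least $t$ for which it is a limit of forms of rank at most $t$. We write $\Rk(k,n,k)$ and $\BR(k,n,k)$ for the rank and border rank of
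\[
\sum_{i,j=1}^kF_{ij}(U^TV)_{ij},\qquad F\in\C^{k\times k},\quad U,V\in\C^{n\times k}.
\]
We use four standard facts; see~\cite[Chapters 15 and 20]{BCS} and~\cite{LR83}.
\begin{enumerate}
\item[(F1)] The forms of border rank at most $t$ are the common zeros of a set of polynomials. Substituting linear maps in the three arguments does not increase border rank.
\item[(F2)] $\Rk$ and $\BR$ are monotone in the dimensions. Changing the dimensions by bounded factors changes them by a bounded factor.
\item[(F3)] For each $a\ge1$ there is an exponent $\omega(a)$ such that $\Rk(k,\lceil k^a\rceil,k)$ and $\BR(k,\lceil k^a\rceil,k)$ are both $k^{\omega(a)+o(1)}$. We put $\omega=\omega(1)$.
\item[(F4)] The sum of $b$ copies of the $h\times h$ matrix product, in disjoint variables, has border rank at least $bh^\omega$. This is a case of Sch\"onhage's asymptotic sum inequality~\cite{Sch81}.
\end{enumerate}

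An upper bound comes from applying the Sherman--Morrison--Woodbury (SMW) formula to \eqref{eqn-compact}. With $C=G+\beta I$,
\begin{equation}\label{eqn-smw}
(B_k+G)^{-1}=C^{-1}+C^{-1}\Psi K^{-1}\Psi^TC^{-1},\qquad K=\Gamma-\Psi^TC^{-1}\Psi .
\end{equation}

\begin{Pseudocode}{Algorithm 3.1: The SMW method for $x=(B_k+G)^{-1}r$}
$W\leftarrow C^{-1}\Psi$;\\
form $\Gamma$ and $K\leftarrow\Gamma-\Psi^TW$;\\
solve $Kz=W^Tr$;\\
$x\leftarrow C^{-1}r+Wz$;
\end{Pseudocode}

\noindent Suppose the shift is fixed, or is a diagonal input. With fast matrix multiplication and inversion~\cite{Str69}, Algorithm 3.1 has cost
\begin{equation}\label{eqn-upper}
O(\Rk(k,n,k))+k^{\omega+o(1)}.
\end{equation}
Now let $\mu(G)=\min_\sigma\rank(G-\sigma I)$. Then $C^{-1}$ is a multiple of $I$ plus a matrix of rank $\mu(G)$. For a fixed shift and stored inner products, the cost therefore drops to
\begin{equation}\label{eqn-upper2}
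O\big(\Rk(k,\mu(G)+k,k)+nk\big)+k^{\omega+o(1)}.
\end{equation}

\section{Lower bounds}

The proof has three parts. We first show that a cheap method produces a multiple of the denominator of the solution whose logarithm has a third derivative of small rank. We then show that every multiple of $\det(Z+X^TX)$ degenerates to a product of powers of pivots, from which a matrix product can be read off. Finally, we locate this determinant among shifted L-BFGS matrices.

\subsection{Denominators}

Without square roots, the multiple just mentioned is a polynomial. In general it is an algebraic function, and we need some terminology.

A function that is holomorphic on a ball in $\C^N$ is \emph{integral} if it is a root of a monic polynomial with coefficients in $\C[\xi]$. Sums, products and holomorphic square roots of integral functions are integral. Let $q\not\equiv0$ be integral. Since $\C[\xi]$ has unique factorization, the minimal polynomial of $q$ over $\C(\xi)$,
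\begin{equation}\label{eqn-minpoly}
P(T,\xi)=T^p+c_1(\xi)T^{p-1}+\dots+c_p(\xi),\qquad c_p\ne0,
\end{equation}
has polynomial coefficients. If $f\ne0$ is rational, the minimal polynomial of $qf$ has coefficients $c_jf^j$. We call $q$ a \emph{multiple} of a nonzero polynomial $\Delta$ if $q/\Delta$ is a root of a monic polynomial over $\C[\xi]$. This is equivalent to $\Delta^j$ dividing $c_j$ for every $j$.

For a linear subspace $\V\subseteq\C^N$, let $\rho_\V(q)$ be the largest border rank of the third derivative $D^3\log q(\xi)$ restricted to $\V\times\V\times\V$, over the points $\xi$ of the ball with $q(\xi)\ne0$. Define
\[
\tau_\V(\Delta)=\min\{\rho_\V(q):\ q\text{ is a multiple of }\Delta\}.
\]
We omit the subscript when $\V$ is the whole space.

We call $\V$ \emph{admissible} if every stored inner product is an affine function on every translate of $\V$. For programs without stored inner products, every subspace is admissible. The first lemma uses truncated Taylor series in the manner of Strassen~\cite{Str73}.

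\begin{lemma}\label{lem-program}
Suppose a program of cost $\ell$ computes a vector of rational functions on a nonempty open set. Let $\delta$ be their least common denominator. Then $\tau_\V(\delta)\le8\ell$ for every admissible $\V$.
\end{lemma}

\begin{proof}
Shrinking the open set one step at a time, we may assume that each radicand is either positive or identically zero. Steps of the second kind can be deleted. All available quantities then extend holomorphically to a complex ball on which no divisor or radicand vanishes.

We construct a product $q$ of powers of the divisors such that $qa$ is integral for every available $a$, including $a=1$. Start with $q=1$. After a step $ab$, replace $q$ by $q^2$. After a step $a/b$, replace $q$ by $q^2b=q(qb)$. After a step $\sqrt b$, keep $q$, since $(q\sqrt b)^2=q(qb)$. In each case the property is preserved. At the end, $qf$ is integral for every output $f$, so every $c_jf^j$ is a polynomial. Hence $\delta^j$ divides $c_j$, and $q$ is a multiple of $\delta$.

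Fix $\xi$ in the ball and expand all functions at $\xi+\zeta$ as power series in $\zeta\in\V$. Write $a_0$ and $a_1$ for the constant and linear terms of $a$. Let $\mathcal I$ be the ideal generated by the quadratic forms
\[
a_1b_1\ \text{ for each step $ab$ or $a/b$},\qquad
b_1^2\ \text{ for each step $a/b$ or $\sqrt b$}.
\]
There are at most $2\ell$ generators. We claim that $a\equiv a_0+a_1\pmod{\mathcal I}$ for every available $a$.

The claim holds for the inputs, and for stored inner products by admissibility. It is preserved by linear combinations. It is preserved by a product because $a_1b_1\in\mathcal I$. If $b$ is a divisor or a radicand, then $(b-b_0)^2\equiv b_1^2\equiv0$, and so
\begin{equation}\label{eqn-phi}
\phi(b)\equiv\phi(b_0)+\phi'(b_0)b_1\pmod{\mathcal I}
\end{equation}
for every $\phi$ that is holomorphic at $b_0$. This proves the claim for $\sqrt b$ and for $a/b=a\cdot b^{-1}$.

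Up to a constant, $\log q$ is a linear combination of logarithms of divisors. By \eqref{eqn-phi}, it differs from an affine function by an element of $\mathcal I$. Its cubic term is therefore a sum of at most $2\ell$ products of three linear forms. A product $uvw$ is a linear combination of the four cubes $(u\pm v\pm w)^3$. Thus the restricted third derivative has rank at most $8\ell$.
\end{proof}

Next we show that $\rho$ does not increase under limits of affine substitutions. In the next two lemmas, $A_\epsilon:\C^{N'}\to\C^N$ denotes an affine map whose linear part takes values in $\V$.

\begin{lemma}\label{lem-limit}
Let $q$ have minimal polynomial \eqref{eqn-minpoly}. Suppose there are scalars $\lambda_\epsilon\ne0$ such that, as $\epsilon\to0^+$, the polynomials $\lambda_\epsilon^{-j}\,c_j\circ A_\epsilon$ converge coefficientwise to polynomials $\bar c_j$, not all zero. Then
\[
\bar P=T^p+\bar c_1T^{p-1}+\dots+\bar c_p
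\]
has a holomorphic root $\bar q\not\equiv0$ on some ball, with $\rho(\bar q)\le\rho_\V(q)$.
\end{lemma}

\begin{proof}
Let $g$ be the product of $c_p$ and the discriminant of $P$. Since $P$ is irreducible, $g\ne0$, and $\{(T,\xi):P(T,\xi)=0,\ g(\xi)\ne0\}$ is a connected complex manifold. Hence every local root of $P$ at a point with $g\ne0$ is an analytic continuation of $q$. By (F1) and the identity theorem, the restricted third derivative of its logarithm has border rank at most $\rho_\V(q)$.

Translating each $A_\epsilon$ by a sufficiently small vector, we may assume $g\circ A_\epsilon\ne0$ without changing the limits $\bar c_j$. These polynomials have bounded degree. After normalization, they converge along a sequence $\epsilon\to0$ to a nonzero polynomial. Choose a closed ball on which this limit has no zero. For small $\epsilon$ in the sequence, $P(T,A_\epsilon\zeta)$ has $p$ roots $q_{1,\epsilon},\dots,q_{p,\epsilon}$ that are holomorphic and nonzero on the ball. By the chain rule and (F1), each $D^3\log q_{i,\epsilon}$ has border rank at most $\rho_\V(q)$.

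The functions $q_{i,\epsilon}/\lambda_\epsilon$ are the roots of a monic polynomial with bounded coefficients, so they are uniformly bounded. By Montel's theorem they converge locally uniformly, along a subsequence, to the $p$ roots of $\bar P$. Since $\bar P\ne T^p$, some limit $\bar q$ is not identically zero. Wherever $\bar q\ne0$, the third derivatives of the logarithms converge. The result follows from (F1).
\end{proof}

\begin{lemma}\label{lem-mono}
Let $\Delta$ and $\bar\Delta$ be nonzero polynomials.
\begin{enumerate}
\item[(a)] If $\bar\Delta$ divides a power of $\Delta$, then $\tau(\bar\Delta)\le\tau(\Delta)$.
\item[(b)] Suppose $A_\epsilon$ depends polynomially on $\epsilon$ and $\Delta\circ A_\epsilon=\epsilon^e\bar\Delta+O(\epsilon^{e+1})$. Then $\tau(\bar\Delta)\le\tau_\V(\Delta)$. In particular, this applies to a single affine map $A$ with $\bar\Delta=\Delta\circ A$.
\end{enumerate}
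\end{lemma}

\begin{proof}
Let $q$ be a multiple of $\Delta$ that attains the minimum. For (a), a power of $q$ is a multiple of $\bar\Delta$, and taking a power only rescales $\log q$.

For (b), replace $A_\epsilon$ by $A_\epsilon+\epsilon^{e+1}v$, with $v$ chosen so that $c_p(A_\epsilon\zeta)$ is a nonzero polynomial in $(\epsilon,\zeta)$. This does not change $\bar\Delta$. Let $o_j$ be the order in $\epsilon$ of $c_j\circ A_\epsilon$, and take $\lambda_\epsilon=\epsilon^{\min_j o_j/j}$ in Lemma~\ref{lem-limit}. Each $\bar c_j$ is either zero or the lowest coefficient of $c_j\circ A_\epsilon$, and at least one is nonzero. Since $\Delta^j$ divides $c_j$, the polynomial $\bar\Delta^j$ divides $\bar c_j$. Hence $\bar q$ is a multiple of $\bar\Delta$.
\end{proof}

\subsection{Pivots}

A symmetric matrix $M$ with nonzero leading minors has a factorization $M=\Lambda\diag(d)\Lambda^T$ with $\Lambda$ unit lower triangular. We write $d_i(M)$ for its pivots. The next proof makes the pivots tend to zero at widely separated rates, so that a single monomial dominates. For a polynomial in the entries of a square matrix, a limit of this type was obtained in~\cite{AF22} from the straightening law.

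\begin{lemma}\label{lem-pivot}
Let $k\ge3$ and $h=\lfloor k/3\rfloor$.
\begin{enumerate}
\item[(a)] If $Z$ ranges over the symmetric $k\times k$ matrices and $X$ over the $m\times k$ matrices, $m\ge0$, then
\[
\tau\big(\det(Z+X^TX)\big)\ \ge\ \BR(h,m+h,h).
\]
\item[(b)] If $Z$ ranges over the block diagonal matrices with $b$ symmetric blocks of order $k$, then $\tau(\det Z)\ge bh^\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat both parts together. In (b) the variable $X$ is absent, and all triangular factors are block diagonal. Put $M=Z+X^TX$, and let $q$ be a multiple of $\det M$ with minimal polynomial \eqref{eqn-minpoly}. Consider the polynomials
\[
C_j(d,\Lambda,X)=c_j\big(\Lambda\diag(d)\Lambda^T-X^TX,\ X\big).
\]
The substitution has dense image, so $C_p\ne0$. It turns $\det M$ into $\prod_id_i$, so $C_j$ is divisible by $\prod_id_i^{\,j}$.

Let $\mathcal E$ be the finite set of vectors $a/j$ such that the monomial $d^a=\prod_id_i^{a_i}$ occurs in $C_j$. All entries of these vectors are at least one. Choose integers $0<\nu_1<\nu_2<\cdots$ such that $a\mapsto\nu^Ta$ is injective on $\mathcal E$, and let $\alpha$ be its minimizer on $\mathcal E$. Let $\kappa_j(\Lambda,X)$ be the coefficient of $d^{j\alpha}$ in $C_j$, taken to be zero if there is no such term. Choose $(\Lambda_0,X_0)$ at which some $\kappa_j$ is nonzero.

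Set $E=\diag(\epsilon^{\nu_1},\epsilon^{\nu_2},\dots)$ and define $A_\epsilon(Z,X)=(Z_\epsilon,X_\epsilon)$ by
\begin{align*}
X_\epsilon&=X_0+XE\Lambda_0^T,\\
Z_\epsilon&=\Lambda_0EZE\Lambda_0^T-X_0^TX_0-X_0^TXE\Lambda_0^T-\Lambda_0EX^TX_0 .
\end{align*}
This map is affine in $(Z,X)$. If $M=\Lambda\diag(d)\Lambda^T$, then
\[
Z_\epsilon+X_\epsilon^TX_\epsilon=\Lambda_0EME\Lambda_0^T
=\Lambda_\epsilon\diag(\epsilon^{2\nu_i}d_i)\Lambda_\epsilon^T,
\qquad \Lambda_\epsilon=\Lambda_0E\Lambda E^{-1}.
\]
The $\nu_i$ are positive and increasing, so $X_\epsilon\to X_0$ and $\Lambda_\epsilon\to\Lambda_0$. With $\lambda_\epsilon=\epsilon^{2\nu^T\alpha}$, it follows that
\[
\lambda_\epsilon^{-j}c_j(Z_\epsilon,X_\epsilon)\ \longrightarrow\ \kappa_j(\Lambda_0,X_0)\,d(M)^{j\alpha}
\]
whenever $M$ has nonzero leading minors. The left sides are polynomials of bounded degree in $(Z,X)$ that converge on an open set, so they converge coefficientwise.

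Lemma~\ref{lem-limit} now gives a root $\bar q$ with $\rho(\bar q)\le\rho(q)$. On a small ball where the pivots are nonzero, $\bar q/d(M)^\alpha$ is a root of $T^p+\sum_j\kappa_j(\Lambda_0,X_0)T^{p-j}$. It is therefore a nonzero constant. Hence the third derivative of
\[
f(Z,X)=\sum_i\alpha_i\log d_i(Z+X^TX)
\]
has border rank at most $\rho(q)$ on that ball. This derivative is a rational function. By (F1), the same bound holds at $(Z,X)=(I,0)$.

It remains to find a matrix product in $D^3f(I,0)$. In case (a), split the $k$ indices into groups of sizes $k-2h$, $h$ and $h$. Restrict $f$ to
\[
Z=\begin{pmatrix}I&\im U_2&\im V_2\\ \im U_2^T&I&F\\ \im V_2^T&F^T&I\end{pmatrix},
\qquad X=\begin{pmatrix}0&U_1&V_1\end{pmatrix}.
\]
Let $U$ be $U_1$ stacked on $U_2$, and let $V$ be $V_1$ stacked on $V_2$. Both have $m+k-2h\ge m+h$ rows. The first $k-2h$ pivots of $M$ equal one. The others are the pivots of the Schur complement $I+H$, where
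\[
H=\begin{pmatrix}U^TU&F+U^TV\\F^T+V^TU&V^TV\end{pmatrix}.
\]
For small $H$,
\[
\log d_j(I+H)=H_{jj}-\tfrac12H_{jj}^2-\sum_{i<j}H_{ij}^2+O(\|H\|^3).
\]
The entries of $H$ are linear in $F$ and quadratic in $(U,V)$. So only the second-order terms contribute to the part of $f$ that has degree one in each of $F$, $U$ and $V$. That part is
\[
-2\sum_{i,j=1}^h\alpha_{k-h+j}\,F_{ij}\,(U^TV)_{ij}.
\]
It is the restriction of $D^3f(I,0)$ to these three groups of variables. Every $\alpha_i$ is nonzero, so rescaling the columns of $F$ gives the matrix product. This proves (a).

In case (b), $f$ is a sum over the blocks. The same restriction in each block gives $b$ matrix products in disjoint variables, each with all dimensions at least $h$. Now apply (F4).
\end{proof}

\subsection{Shifted L-BFGS systems}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let $k\ge3$, $n\ge4k$ and $h=\lfloor k/3\rfloor$. Let $G_0$ be any positive-definite matrix in $\G$.
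\begin{enumerate}
\item[(a)] Every direct method for \eqref{eqn-main} has cost at least
\[
\tfrac18\,\BR(h,\ n-4k+h,\ h)\ =\ \Omega\big(\BR(k,n,k)\big).
\]
\item[(b)] Let $m=\min\{\mu(G_0),\lfloor(n-4k)/2\rfloor\}$. Every direct method with stored inner products has cost at least
\[
\tfrac18\,\BR(h,\ m+h,\ h)\ =\ \Omega\big(\BR(k,\mu(G_0)+k,k)\big).
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
The solution is linear in $r$. Its least common denominator $\delta$ is therefore that of the entries of $(B_k+G)^{-1}$, and it does not involve $r$.

Consider an affine family of complex inputs whose direction space $\V$ is admissible. Suppose that the denominators in \eqref{eqn-update} are nonzero constants on the family. Then $B_k+G$ restricts to a polynomial matrix $\mathcal A$; suppose that $\det\mathcal A\ne0$. The inverse is regular at points of the family where $\det\mathcal A$ does not vanish, so the restriction $\bar\delta$ of $\delta$ is nonzero. The matrix $\bar\delta\mathcal A^{-1}$ is polynomial, and taking determinants shows that $\det\mathcal A$ divides $\bar\delta^{\,n}$. By Lemmas~\ref{lem-program} and~\ref{lem-mono}, the cost $\ell$ satisfies
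\begin{equation}\label{eqn-key}
8\ell\ \ge\ \tau_\V(\delta)\ \ge\ \tau(\bar\delta)\ \ge\ \tau(\det\mathcal A).
\end{equation}

We construct such a family. The update \eqref{eqn-update} commutes with orthogonal changes of basis, and inner products are unchanged by them. We may therefore work in a basis in which $G_0=\diag(g_1,\dots,g_n)$, with the eigenvalues in any order. Set
\[
G=G_0,\qquad r=0,\qquad
S=\begin{pmatrix}I_k\\0\\0\end{pmatrix},\qquad
Y=\begin{pmatrix}I_k\\Y_1\\Y_2\end{pmatrix},
\]
where $Y_1$ has $3k$ rows and $Y_2$ has $n-4k$ rows. Since $S^TS=S^TY=I$, induction in \eqref{eqn-update} gives $B_is_i=\beta s_i$ and
\[
B_i=\beta I+\sum_{j<i}\big(y_jy_j^T-\beta s_js_j^T\big).
\]
The denominators in \eqref{eqn-update} are $\beta$ and $1$. Let $\Theta=\diag(\theta_1,\dots,\theta_n)$, where $\theta_i=1/g_i$ for $i\le k$ and $\theta_i=1/(g_i+\beta)$ for $i>k$. The first $k$ of these numbers exist only because of the shift. Then
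\begin{equation}\label{eqn-det}
\mathcal A=\Theta^{-1}+YY^T,\qquad
\det\mathcal A=\frac{\det(I+Y^T\Theta Y)}{\det\Theta}.
\end{equation}

Divide the rows of $Y_1$ into $k$ triples, and let $\Theta_j$ be the $3\times3$ block of $\Theta$ for the $j$th triple. There is a nonzero $v_j\in\C^3$ with
\[
v_j^Tv_j=v_j^T\Theta_jv_j=0,
\]
because these are two homogeneous linear equations in the squares of its three entries. Choose $u_j\in\C^3$ with $u_j^T\Theta_jv_j=1$. Let the $j$th triple of rows be $v_je_j^T\hat Z+u_je_j^T$, where $\hat Z$ is a variable symmetric $k\times k$ matrix and $e_j$ is a coordinate vector. The contribution of $Y_1$ to $Y^T\Theta Y$ is
\[
\sum_{j=1}^k\big(\hat Ze_je_j^T+e_je_j^T\hat Z+(u_j^T\Theta_ju_j)\,e_je_j^T\big),
\]
which is $2\hat Z$ plus a constant diagonal matrix. After an affine change from $\hat Z$ to a new symmetric variable $Z$,
\begin{equation}\label{eqn-ZY}
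I+Y^T\Theta Y=Z+Y_2^T\Theta'Y_2,
\end{equation}
where $\Theta'$ is the trailing block of $\Theta$, of order $n-4k$.

For (a), take $Y_2=(\Theta')^{-1/2}X$ with $X$ variable. By \eqref{eqn-det} and \eqref{eqn-ZY}, $\det\mathcal A$ is a nonzero constant times $\det(Z+X^TX)$. The bound follows from \eqref{eqn-key} and Lemma~\ref{lem-pivot}(a).

For (b), we first find $m$ disjoint pairs of unequal eigenvalues. Sort the eigenvalues and pair the $i$th with the $(i+n-m)$th, for $1\le i\le m$. The pairs are disjoint because $m\le n/2$. Their members differ because no eigenvalue has multiplicity above $n-\mu(G_0)\le n-m$. Reorder the basis so that these pairs lie among the last $n-4k$ coordinates.

Let $X$ be a variable $m\times k$ matrix. If $(a,b)$ is the $i$th pair, let rows $a$ and $b$ of $Y$ be
\[
(\theta_a-\theta_b)^{-1/2}\,e_i^TX
\qquad\text{and}\qquad
\im\,(\theta_a-\theta_b)^{-1/2}\,e_i^TX .
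\]
Let the other rows of $Y_2$ be zero. Then $Y_2^T\Theta'Y_2=X^TX$ and $Y_2^TY_2=0$. Since also $v_j^Tv_j=0$, every direction $\dot Y$ of the family satisfies $\dot Y^T\dot Y=0$. The matrix $S$ and the vector $r$ do not vary. Thus the quadratic part of every stored inner product vanishes on $\V$, so $\V$ is admissible. Again \eqref{eqn-key} and Lemma~\ref{lem-pivot}(a) apply.

Finally, $h\ge k/5$, $n-4k+h\ge n/20$, and $m+h\ge(\mu(G_0)+k)/50$. The asymptotic forms follow from (F2).
\end{proof}

The singular matrices used in the proof come from complex pairs, which no optimization method will encounter. They matter because a program that is exact on an open set of real inputs continues analytically to them.

Part (b) matches \eqref{eqn-upper2} in exponent, apart from the term $O(nk)$. Comparison with \eqref{eqn-upper} gives the following.

\begin{corollary}\label{cor-exponent}
Let the shift be fixed, or range over the diagonal matrices.
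\begin{enumerate}
\item[(a)] For fixed $a\ge1$ and $n=\lceil4k^a\rceil$, the least cost of a direct method for \eqref{eqn-main} is $k^{\omega(a)+o(1)}$.
\item[(b)] Direct methods of cost $nk^{1+o(1)}$ exist for all $n\ge4k$ if and only if $\omega=2$.
\end{enumerate}
If the shift ranges over the diagonal matrices, both statements remain true with stored inner products.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm-main}, \eqref{eqn-upper}, (F2) and (F3). For (b), the case $n=4k$ forces $\omega=2$. The converse follows from \eqref{eqn-upper} and $\Rk(k,n,k)\le\lceil n/k\rceil\Rk(k,k,k)$. For the last statement, choose $G_0$ with distinct diagonal entries, so that $\mu(G_0)=n-1$.
\end{proof}

Two related problems have the same kind of denominator.

\begin{corollary}\label{cor-ls}
Let $k\ge3$ and $n\ge4k$. Without stored inner products, a program that computes either of the following exactly on a nonempty open set of inputs has cost $\Omega(\BR(k,n,k))$:
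\begin{enumerate}
\item[(a)] the product $B_kv$, from $S$, $Y$ and $v$;
\item[(b)] the minimizer of $\|\hat Xz-v\|_2$, from $\hat X\in\mathbb{R}^{n\times k}$ and $v$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case the least common denominator $\delta$ does not involve $v$. In (a), restrict to $S^T=[\,I\ \ \hat X^T]$ and $Y^T=[\,I\ \ 0\,]$. The restriction of $\delta$ is nonzero, because real points of this family are valid inputs. By \eqref{eqn-compact}, the leading block of $B_k$ is $(1+\beta)I-\beta(I+\hat X^T\hat X)^{-1}$. Hence $\delta\,(I+\hat X^T\hat X)^{-1}$ is polynomial. In (b), $\delta(\hat X^T\hat X)^{-1}\hat X^T$ is polynomial, and multiplying by its transpose shows that $\delta^2(\hat X^T\hat X)^{-1}$ is too.

Thus $\det(cI+\hat X^T\hat X)$ divides a power of $\delta$, with $c=1$ in (a) and $c=0$ in (b). Let $\hat X$ have block rows $I+\hat Z$, $\im(I-\hat Z)$ and $X$, with $\hat Z$ symmetric. Then $cI+\hat X^T\hat X=cI+4\hat Z+X^TX$, and $X$ has at least $n-3k$ rows. Apply Lemmas~\ref{lem-program}, \ref{lem-mono} and~\ref{lem-pivot}(a).
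\end{proof}

\subsection{Banded and sparse shifts}

Theorem~\ref{thm-main} measures the cost that comes from the pairs. When the entries of the shift are inputs, the shift has a cost of its own.

\begin{theorem}\label{thm-sparse}
The following bounds hold for every direct method for \eqref{eqn-main}, for every $k\ge0$, with or without stored inner products.
\begin{enumerate}
\item[(a)] If $\G$ consists of all symmetric matrices with $G_{ij}=0$ for $|i-j|>w$, where $2\le w<n$, then the cost is at least
\[
\frac18\Big\lfloor\frac n{w+1}\Big\rfloor\Big\lfloor\frac{w+1}3\Big\rfloor^\omega=\Omega(nw^{\omega-1}).
\]
\item[(b)] Let $n=t^2$ with $t\ge6$. If $\G$ consists of the five-point Dirichlet Laplacian on the $t\times t$ grid plus an arbitrary diagonal matrix, then the cost is at least $\frac18\lfloor t/6\rfloor^\omega=\Omega(n^{\omega/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $r=0$, $s_i=e_1$ and $y_i=\beta e_1$ for all $i$. Then $B_k=\beta I$. Only $G$ varies, so the family is admissible and \eqref{eqn-key} applies to $\mathcal A=G+\beta I$.

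For (a), let $\mathcal A$ consist of $\lfloor n/(w+1)\rfloor$ variable diagonal blocks of order $w+1$, followed by an identity matrix. Apply Lemma~\ref{lem-pivot}(b).

For (b), let $J$ be the adjacency matrix of the grid and substitute $\mathcal A=-J+\epsilon\diag(\zeta)$. The lowest coefficient in $\epsilon$ of $\det\mathcal A$ is a nonzero constant times the determinant of the quadratic form
\begin{equation}\label{eqn-form}
\sum_{i,j=1}^t\zeta_{ij}\,x(i,j)^2,\qquad x\in\ker J .
\end{equation}
This determinant is not identically zero, since the form is definite when all $\zeta_{ij}=1$. The grid is bipartite. Hence $\ker J$ is the sum of a part supported where $i+j$ is even and a part supported where $i+j$ is odd, and the determinant factors accordingly. By Lemma~\ref{lem-mono}, it suffices to consider the even factor.

Let $\varphi$ be an even function on the even integers, with period $2(t+1)$ and $\varphi(0)=0$. It is specified freely by its $\lceil t/2\rceil$ values at the even integers in $[2,t+1]$. Put
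\[
x(i,j)=(-1)^j\big(\varphi(i+j)-\varphi(i-j)\big)\quad\text{for $i+j$ even},
\]
and $x(i,j)=0$ otherwise. This function vanishes when $i$ or $j$ is $0$ or $t+1$, and its values at the four neighbors of any point sum to zero. So $x\in\ker J$.

For even integers $0\le b<a\le t+1$, the value of $x$ at the grid point $(\frac{a+b}2,\frac{a-b}2)$ is $\pm(\varphi(a)-\varphi(b))$. In particular, $x$ determines $\varphi$. A vector in $\ker J$ is determined by its values on the first grid line, which has $\lceil t/2\rceil$ even points. We have therefore found the whole even part of the kernel.

The squares $(\varphi(a)-\varphi(b))^2$ span all quadratic forms in $\varphi$. Thus, on a suitable subspace of the variables $\zeta$, the even part of \eqref{eqn-form} is a general symmetric matrix of order $\lceil t/2\rceil$. Apply Lemma~\ref{lem-mono}(b) and Lemma~\ref{lem-pivot}(b) with one block.
\end{proof}

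For $k=0$ these are bounds for ordinary positive-definite systems. In that case their exponents are attained by block tridiagonal elimination and by nested dissection~\cite{LRT}, each with fast matrix multiplication.

\section{Inexact solves}

The lower bounds do not apply to iterations that only converge to the solution. We show that this distinction matters, using the sketch-and-precondition idea for least squares~\cite{RT08,CW13}. The only point that needs attention is that the matrix $K$ in \eqref{eqn-smw} is indefinite.

Assume that $S^TS$ and $S^TY$ are stored, and that $C=G+\beta I=QQ^T$, where $Q$ can be formed, and solves with $Q$ and $Q^T$ performed, in $O(n)$ operations. Diagonal and tridiagonal shifts have this property. Assume also that
\begin{equation}\label{eqn-eta}
\lambda_{\min}(B_k+G)\ge\eta\beta\qquad\text{for a known }\eta\in(0,1].
\end{equation}
This holds if $\lambda_{\min}(G)\ge\eta\beta$, which is one of the hypotheses used in~\cite{EJM}.

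Let $V=Q^{-1}\Psi$. By a theorem of Cohen~\cite{Coh16}, one can draw, independently of $V$, a random matrix $\Pi$ with $O(\eta^{-2}k\log k)$ rows and $O(\eta^{-1}\log k)$ nonzeros per column such that, with probability at least $0.99$,
\begin{equation}\label{eqn-embed}
\big|\,\|\Pi v\|_2^2-\|v\|_2^2\,\big|\le\tfrac\eta3\|v\|_2^2\qquad\text{for all }v\in\operatorname{range}(V).
\end{equation}

\begin{Pseudocode}{Algorithm 5.1: Sketched iteration for $(B_k+G)x=r$}
$V\leftarrow Q^{-1}\Psi$;\quad $u\leftarrow Q^{-1}r$;\quad $z_0\leftarrow0$;\\
form and factor $\tilde K\leftarrow\Gamma-(\Pi V)^T(\Pi V)$;\\
\textbf{for} $j=0,1,2,\dots$\\
\hspace*{1.5em}$x_j\leftarrow Q^{-T}(u+Vz_j)$;\\
\hspace*{1.5em}$z_{j+1}\leftarrow z_j+\tilde K^{-1}\big(V^T(u+Vz_j)-\Gamma z_j\big)$;\\
\textbf{end}
\end{Pseudocode}

\begin{theorem}\label{thm-sketch}
Let $2\le k\le n$ and make the assumptions above. Counting all arithmetic operations, Algorithm 5.1 has setup cost $O((nk/\eta+k^3/\eta^2)\log k)$ and costs $O(nk)$ per iteration. In exact arithmetic, with probability at least $0.99$,
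\[
\|Q^T(x_j-x)\|_2\le2^{-j}\,\|Q^T(x_0-x)\|_2\qquad\text{for all }j.
\]
\end{theorem}

\begin{proof}
The operation counts follow from the size and sparsity of $\Pi$. Assume \eqref{eqn-embed}. By \eqref{eqn-smw},
\[
H:=VK^{-1}V^T=Q^T(B_k+G)^{-1}Q-I.
\]
By \eqref{eqn-eta}, $C\preceq(1+1/\eta)(B_k+G)$. So the eigenvalues of $H$ lie in $(-1,1/\eta]$.

Let $\mathcal P$ be the orthogonal projector onto $\operatorname{range}(V)$ and let $E=\mathcal P(\Pi^T\Pi-I)\mathcal P$. Then $\tilde K=K-V^TEV$ and $\|HE\|_2\le1/3$. In particular, $\det\tilde K=\det K\det(I-HE)\ne0$.

Let $z=K^{-1}V^Tu$ and $f_j=V(z_j-z)=Q^T(x_j-x)$. The iteration gives $\tilde K(z_{j+1}-z)=(\tilde K-K)(z_j-z)$, that is,
\[
K(z_{j+1}-z)=V^TE(f_{j+1}-f_j).
\]
Multiplying by $VK^{-1}$ yields $f_{j+1}=HE(f_{j+1}-f_j)$. Hence $\|f_{j+1}\|_2\le\frac12\|f_j\|_2$.
\end{proof}

For example, take $n=4k^2$, a diagonal input $G\succeq\beta I$, and stored inner products. An exact solve costs $k^{\omega(2)+o(1)}$. Reducing the error by a factor $\varepsilon$ costs $O(k^3\log(k/\varepsilon))$, which is the size of the data times a logarithm.

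\section{Conclusion}

An unshifted L-BFGS system can be solved at a cost proportional to the size of its data. We have shown that, for $n\ge4k$, any fixed positive-definite shift makes the exponent of an exact solve equal to that of the matrix product in the SMW formula. For a general diagonal shift this remains true when all inner products are saved. The proof uses only the poles of the solution, and for this reason it also covers least squares, banded systems and five-point systems.

The results are asymptotic in $k$. Their constants are too small to rank methods at memories below ten, and they do not address rounding errors. We leave two questions open. The first is whether arbitrary preprocessing of the pairs, beyond their inner products, can lower the total cost of exact solves with new diagonal shifts. The second is whether the dependence on $\eta$ in Theorem~\ref{thm-sketch} can be made logarithmic.

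\begin{thebibliography}{99}

\bibitem{And22} R.~Andrews, On matrix multiplication and polynomial identity testing, in \emph{Proc. 63rd IEEE Symposium on Foundations of Computer Science}, 2022.

\bibitem{AF22} R.~Andrews and M.~A. Forbes, Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals, in \emph{Proc. 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{BS83} W.~Baur and V.~Strassen, The complexity of partial derivatives, \emph{Theoret. Comput. Sci.} 22 (1983), 317--330.

\bibitem{BDLP} J.~J. Brust, Z.~Di, S.~Leyffer, and C.~G. Petra, Compact representations of structured BFGS matrices, arXiv:2208.00057.

\bibitem{BGZY} O.~Burdakov, L.~Gong, S.~Zikrin, and Y.~Yuan, On efficiently combining limited-memory and trust-region techniques, \emph{Math. Program. Comput.} 9 (2017), 101--134.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.

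\bibitem{BKL} P.~B\"urgisser, M.~Karpinski, and T.~Lickteig, Some computational problems of linear algebra as hard as matrix multiplication, \emph{Comput. Complexity} 1 (1991), 131--155.

\bibitem{BNS94} R.~H. Byrd, J.~Nocedal, and R.~B. Schnabel, Representations of quasi-Newton matrices and their use in limited memory methods, \emph{Math. Program.} 63 (1994), 129--156.

\bibitem{CW13} K.~L. Clarkson and D.~P. Woodruff, Low rank approximation and regression in input sparsity time, in \emph{Proc. 45th ACM Symposium on Theory of Computing}, 2013.

\bibitem{Coh16} M.~B. Cohen, Nearly tight oblivious subspace embeddings by trace inequalities, in \emph{Proc. 27th ACM--SIAM Symposium on Discrete Algorithms}, 2016.

\bibitem{EJM} J.~B. Erway, V.~Jain, and R.~F. Marcia, Shifted L-BFGS systems, arXiv:1209.5141.

\bibitem{EM12} J.~B. Erway and R.~F. Marcia, Limited-memory BFGS systems with diagonal updates, \emph{Linear Algebra Appl.} 437 (2012), 333--344.

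\bibitem{HMR} A.~J. Hoffman, M.~S. Martin, and D.~J. Rose, Complexity bounds for regular finite difference and finite element grids, \emph{SIAM J. Numer. Anal.} 10 (1973), 364--369.

\bibitem{LRT} R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan, Generalized nested dissection, \emph{SIAM J. Numer. Anal.} 16 (1979), 346--358.

\bibitem{LR83} G.~Lotti and F.~Romani, On the asymptotic complexity of rectangular matrix multiplication, \emph{Theoret. Comput. Sci.} 23 (1983), 171--185.

\bibitem{LT93} Z.-Q. Luo and J.~N. Tsitsiklis, On the communication complexity of distributed algebraic computation, \emph{J. ACM} 40 (1993), 1019--1047.

\bibitem{MorS83} J.~J. Mor\'e and D.~C. Sorensen, Computing a trust region step, \emph{SIAM J. Sci. Statist. Comput.} 4 (1983), 553--572.

\bibitem{Noc80} J.~Nocedal, Updating quasi-Newton matrices with limited storage, \emph{Math. Comp.} 35 (1980), 773--782.

\bibitem{RT08} V.~Rokhlin and M.~Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, \emph{Proc. Natl. Acad. Sci. USA} 105 (2008), 13212--13217.

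\bibitem{Sch81} A.~Sch\"onhage, Partial and total matrix multiplication, \emph{SIAM J. Comput.} 10 (1981), 434--455.

\bibitem{Str69} V.~Strassen, Gaussian elimination is not optimal, \emph{Numer. Math.} 13 (1969), 354--356.

\bibitem{Str73} V.~Strassen, Vermeidung von Divisionen, \emph{J. Reine Angew. Math.} 264 (1973), 184--202.

\end{thebibliography}

\end{document}
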